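# MINIMA IN POTENTIAL WELLS AND NONLINEAR EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f$ be a lower semicontinuous function on a real Banach space, and call the connected components of its strict sublevel sets *wells*. Suppose that, on each weakly compact convex set and for $a<b$, only finitely many wells of level $b$ reach down to level $a$. We prove that $f$ has a minimum on every nonempty intersection of a well with a weakly sequentially closed set on which $f$ is coercive. The hypothesis holds if $f$ is continuous and has a Gâteaux derivative satisfying Hess's condition (P). It is equivalent to (P) if $f'$ is uniformly continuous on bounded sets. We apply the theorem to the equation $f'u=\lambda g'u$, and show by examples that (P) guarantees no solutions other than local minima. For a standard class of multiple integrals on $W_0^{1,p}$, weak sequential lower semicontinuity can replace the hypothesis on wells.

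**Introduction.** A *well* of a function $f$ is a connected component, in the norm topology, of a set $\{u:f(u)<b\}$. This note is concerned with

**PROBLEM (∗).** *Given a weakly sequentially closed subset $C$ of a real Banach space $X$ and a well $U$ of $f$, to find a point at which $f$ is least on $C\cap U$.*

For smooth $f$, distinct wells of the same level lead to distinct local minima on $C$. They therefore give distinct solutions of $f'u=0$ if $C=X$, and of $f'u=\lambda g'u$ if $C$ is a regular level set of a function $g$.

The case $U=X$ is the global minimum problem. Browder treated it for semiconvex functions [4] and, on convex sets, for functions with a pseudomonotone derivative [6]. Hess [7, Theorem 1] solved it without convexity of $C$. He assumed that $X$ is reflexive, that $f$ is coercive on $C$, and that $f'$ is continuous and satisfies

$$\text{(P)}\qquad u_n\rightharpoonup u\quad\Longrightarrow\quad \limsup\,(f'u_n,u_n-u)\ge 0 .$$

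Penot [11] removed the continuity of $f'$. These results rest on weak sequential lower semicontinuity, as does the existence theory for quasiconvex integrals [1], [8].

That property does not suffice for Problem (∗): a coercive, Lipschitz, weakly sequentially lower semicontinuous function may have a well with no lowest point (Remark 3). One remedy is the Palais–Smale condition, which does not follow from (P). Another is to take components in the weak topology, as Ricceri does in [12], but one weak component may contain several wells.

We replace (P) by a condition (F) which counts wells and involves no derivative. It is a degree-zero form of the finiteness property studied by Morse [9] and, under the name q-tameness, in [3]. There finiteness is deduced from compactness and local connectedness of the sublevel sets. Here we go the other way, from finiteness on convex sets to weak compactness.

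In §1 we solve Problem (∗) for coercive lower semicontinuous functions satisfying (F) (Theorem 1) and compare (F) with (P) (Theorem 2). This weakens the hypotheses of Hess's theorem and strengthens its conclusion. In §2 we obtain an eigenvector in each well. The examples of §3 show that saddle points need not exist under (P), even for smooth even functions. In §4 we dispense with (F) for weakly sequentially lower semicontinuous integrals of $p$-growth with continuous coefficients.

**1.** Let $X$ be a real Banach space. We write $(v,u)$ for the value of $v\in X^*$ at $u\in X$, and $\rightharpoonup$ for weak convergence. Topological terms refer to the norm unless the word "weak" appears.

Let $f:X\to(-\infty,+\infty]$, $G\subset X$ and $-\infty<b\le+\infty$. A *$b$-well of $f$ in $G$* is a connected component of $\{u\in G:f(u)<b\}$. We call $f$ *coercive on* $S$ if $\{u\in S:f(u)\le a\}$ is relatively weakly compact for every real $a$. In a reflexive space this means that $f(u)\to+\infty$ as $\|u\|\to\infty$ in $S$.

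The Eberlein–Šmulian theorem will be used without comment, as will the following facts. If $u_n\rightharpoonup u$, the *tail hulls* $K_k=\overline{\operatorname{co}}\{u_n:n\ge k\}$ are weakly compact (Krein's theorem) and contain $u$. Moreover $z_k\rightharpoonup u$ for every choice of $z_k\in K_k$.

DEFINITION. The function $f$ satisfies *condition* (F) if, for every weakly compact convex set $K$ and all real $a<b$, only finitely many $b$-wells of $f$ in $K$ contain a point where $f\le a$.

The principal result is

THEOREM 1. *Let $f:X\to(-\infty,+\infty]$ be lower semicontinuous and satisfy* (F). *Let $C$ be weakly sequentially closed, let $G\supset C$ be either closed and convex or weakly sequentially open, and let $b\le+\infty$.*

(i) *Let $U$ be a $b$-well of $f$ in $G$ such that $C\cap U$ is nonempty and $f$ is coercive on it. Then $f$ has a minimum on $C\cap U$. Every weak limit of a minimizing sequence lies in $C\cap U$ and is a minimizer.*

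(ii) *If $u$ is such a minimizer, $v_n\in C$ and $v_n\rightharpoonup u$, then $f(v_n)\ge f(u)$ for all large $n$. In particular, $u$ is a local minimizer of $f$ on $C$.*

(iii) *If $f$ is coercive on $C$ and $a<b$, only finitely many $b$-wells of $f$ in $G$ meet $\{u\in C:f(u)\le a\}$.*

THEOREM 2. *Let $f$ be real-valued, continuous and Gâteaux differentiable on $X$.*

(a) *If $f'$ satisfies* (P), *then $f$ satisfies* (F).

(b) *If $f'$ is uniformly continuous on bounded sets, then* (F) *implies* (P).

By Theorem 2(a), Hess's theorem is contained in the case $G=X$, $b=+\infty$ of Theorem 1(i).

We shall use a theorem of Odell and Schlumprecht [10, Main Theorem (a)]: *every separable Banach space has an equivalent norm for which each relatively weakly compact sequence with*

$$\lim_m\lim_n\|x_m+x_n\|=2\lim_n\|x_n\|$$

*converges in norm.*

LEMMA 1. *Let $f$ be lower semicontinuous and satisfy* (F). *Let $K$ be weakly compact and convex, let $a<b$ be real, and let $V$ be a $b$-well of $f$ in $K$. If $u_n\in V$, $u_n\rightharpoonup u$ and $\limsup f(u_n)\le a$, then $u\in V$ and $f(u)\le a$.*

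PROOF. We may take $u=0$. Give the closed linear span of the $u_n$ the norm just described. The set $D=\overline{\operatorname{co}}\{u_n\}\subset K$ is separable and weakly compact, so its weak topology is metrizable.

Call a sequence $\{v_n\}$ in $D\cap V$ *admissible* if $v_n\rightharpoonup0$ and $\limsup f(v_n)\le a$. Let $\rho$ be the infimum of $\liminf\|v_n\|$ over all admissible sequences. By metrizability, a diagonal choice gives an admissible sequence with $\|v_n\|\to\rho$.

If $\rho=0$, lower semicontinuity gives $f(0)\le a$. Then $V\cup\{0\}$ is a connected subset of $\{v\in K:f(v)<b\}$, so $0\in V$. It remains to exclude $\rho>0$.

Suppose that $\rho>0$, and pass to a subsequence for which $\lim_m\lim_n\|v_m+v_n\|$ exists. This limit is less than $2\rho$, because $\{v_n\}$ does not converge in norm. After a further extraction there is thus a $\delta>0$ such that

$$\|v_m+v_n\|\le2\rho-2\delta\quad(m\ne n),\qquad \|v_n\|\ge\rho-\delta/2. \tag{1}$$

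Put $D_k=\overline{\operatorname{co}}\{v_n:n\ge k\}$ and $\rho_k=\sup_{n\ge k}\|v_n\|$, so that $\rho_k\downarrow\rho$. Choose $b_k\in(a,b)$ with $b_k\to a$.

Fix $k$. All but finitely many $v_n$ satisfy $f(v_n)\le(a+b_k)/2$. By (F), some $b_k$-well $V_k$ of $f$ in $D_k$ contains two vectors $v_n,v_m$ with distinct indices $n,m\ge k$. Since $V_k$ is connected and meets $V$, it is contained in $V$.

Let $E=\overline{\operatorname{co}}\{v_j:j\ge k,\ j\ne n\}$. For $y\in E$, (1) gives

$$\|v_n+y\|\le2\rho-2\delta,\qquad \|v_n-y\|\ge2\|v_n\|-\|v_n+y\|\ge\delta .$$

In particular $\|v_n-v_m\|\ge\delta$, so the connected set $V_k$ contains a point $z_k$ with $\|z_k-v_n\|=\delta/2$.

The union of the segments from $v_n$ to points of $E$ is convex and weakly compact, hence equal to $D_k$. Write $z_k=(1-t)v_n+ty$ with $y\in E$ and $0\le t\le1$. From $t\|y-v_n\|=\delta/2$ we get $\delta/(4\rho_k)\le t\le1/2$. Consequently

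$$\|z_k\|\le(1-2t)\|v_n\|+t\|v_n+y\|\le\rho_k-2t\delta\le\rho_k-\frac{\delta^2}{2\rho_k}.$$

Since $z_k\in D_k\cap V$ and $f(z_k)<b_k$, the sequence $\{z_k\}$ is admissible. But $\limsup\|z_k\|<\rho$, a contradiction. Q.E.D.

PROOF OF THEOREM 1. All three assertions follow from the next statement.

(A) *If $u_n,u\in G$, $u_n\rightharpoonup u$ and $\limsup f(u_n)<b$, then $f(u)\le\limsup f(u_n)$, and for all large $n$ the points $u_n$ and $u$ lie in the same $b$-well of $f$ in $G$.*

To prove (A), choose real numbers with $\limsup f(u_n)<a<b'<b$. Some tail hull $K$ of $\{u_n\}$ lies in $G$. This is clear if $G$ is closed and convex. If $G$ is weakly sequentially open, it holds because points $z_k\in K_k\setminus G$ would converge weakly to $u\in G$.

By (F), infinitely many $u_n$ lie in a single $b'$-well $V$ of $f$ in $K$. Lemma 1 gives $u\in V$ and $f(u)\le a$. As $a$ was arbitrary, the inequality in (A) follows. Also $V$ is contained in the $b$-well of $u$ in $G$, so this well contains infinitely many $u_n$. The same reasoning applies to every subsequence, which proves (A).

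In (i), a minimizing sequence has a weakly convergent subsequence. Its limit $u$ belongs to $C$, and (A) shows that $u\in U$ and $f(u)\le\inf_{C\cap U}f$.

If (ii) failed, a subsequence with $f(v_n)<f(u)<b$ would eventually lie in $C\cap U$ by (A), contrary to the minimality of $u$.

If (iii) failed, there would be a weakly convergent sequence in $C$, with $f\le a$ along it, whose terms lie in distinct wells. This too contradicts (A). Q.E.D.

PROOF OF THEOREM 2. (a) We argue along segments, as Hess does. Suppose that points $u_n$ with $f(u_n)\le a$ lie in distinct $b$-wells of $f$ in a weakly compact convex set $K$, where $a<b$. We may assume $u_n\rightharpoonup u\in K$.

Put $\varphi_n(t)=f(u+t(u_n-u))$ and take $\varepsilon>0$ with $a+3\varepsilon<b$. By continuity of $f$ there is a $\tau\in(0,1)$ such that $|\varphi_n-f(u)|\le\varepsilon$ on $[0,\tau]$ for all $n$.

For large $n$ we have $\varphi_n'\ge-\varepsilon$ on $[\tau,1]$. Otherwise, along a subsequence, there would be points $v_n=u+t_n(u_n-u)\rightharpoonup u$ with

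$$(f'v_n,v_n-u)=t_n\varphi_n'(t_n)\le-\tau\varepsilon,$$

contrary to (P). Hence $\varphi_n\le a+\varepsilon$ on $[\tau,1]$, and $\varphi_n\le a+3\varepsilon$ on $[0,1]$. All these $u_n$ therefore lie in the well of $u$, a contradiction.

(b) The hypothesis implies that $f'$ and $f$ are bounded on bounded sets. Suppose that (P) fails. After a translation there are $u_n\rightharpoonup0$ and $\delta>0$ with $(f'u_n,u_n)\le-2\delta$. We may assume that $f(u_n)\to l$, that the $f'u_n$ converge pointwise on the closed span of the sequence to a bounded functional $y$, and that $|(y,u_n)|\le\delta/2$ for all $n$.

For fixed $m$, both $(f'u_m,u_n)$ and $(f'u_n-y,u_m)$ tend to $0$. A recursive extraction therefore gives $|(f'u_n,u_m)|\le\delta$ whenever $m\ne n$. Thus

$$(f'u_n,w-u_n)\ge\delta\qquad\text{for } w\in\overline{\operatorname{co}}\{u_m:m\ne n\}. \tag{2}$$

Let $K=\overline{\operatorname{co}}\{u_n\}$ and $\kappa=\delta/(2\operatorname{diam}K)$. Each $z\in K$ has the form $u_n+t(w-u_n)$ with $w$ as in (2) and $0\le t\le1$. Hence $(f'u_n,z-u_n)\ge2\kappa\|z-u_n\|$. By uniform continuity of $f'$, for every sufficiently small $r>0$ and all $n$,

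$$f(z)\ge f(u_n)+\kappa r\qquad(z\in K,\ \|z-u_n\|=r).$$

Take $r$ so small that also $r\sup\|f'u_n\|<\delta$. Then $\|u_m-u_n\|>r$ for $m\neq n$, by (2).

Put $a=l+\kappa r/3$ and $b=l+2\kappa r/3$. For large $n$ we have $f(u_n)\le a$, and the $b$-well of $u_n$ in $K$ cannot reach the sphere of radius $r$ about $u_n$. These wells are distinct, so (F) fails. Q.E.D.

REMARK 1. Applied to an indicator function, (A) extends Mazur's theorem: *a closed set whose intersection with each weakly compact convex set has finitely many components is weakly sequentially closed.*

REMARK 2. Functions with convex sublevel sets satisfy (F). It is immediate from the definition that (F) is preserved under finite minima and under limits which are uniform on bounded sets.

The condition is strictly weaker than (P) even for $C^\infty$ functions. Write $u(j)$ for the coordinates in $\ell^2$ and $e_j$ for the unit vectors. Take $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\vartheta'(0)=-3$, and put

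$$f(u)=\|u\|^2+\sum_j j^{-2}\,\vartheta\big(j^2(u(j)-1)\big).$$

The sum is locally finite and converges uniformly. Truncating it gives functions whose derivatives satisfy (P), so $f$ satisfies (F). However, $(f'e_n,e_n)=-1$.

REMARK 3. Weak sequential lower semicontinuity cannot replace (F) in Theorem 1. Fix $\psi\in C_c^\infty(\mathbb R)$ of norm $1$ in $L^2(\mathbb R)$ and let $\psi_s=\psi(\cdot-s)$. Then $\psi_s\rightharpoonup0$ as $|s|\to\infty$. On $L^2(\mathbb R)$ put

$$d(u)=\inf_{s\ge1}\Big(\|u-\psi_s\|+\frac1{10s}\Big),\qquad f(u)=\min\{\|u\|,\ \tfrac12+d(u)\}.$$

The function $f$ is Lipschitz and coercive. If $u_n\rightharpoonup u$, then $\liminf d(u_n)\ge\min\{d(u),\|u\|\}$, since nearly optimal parameters $s_n$ have a subsequence which converges or tends to infinity. So $f$ is weakly sequentially lower semicontinuous.

Its $\frac7{10}$-wells are the ball $\{\|u\|<\frac7{10}\}$ and the tube $\{d<\frac15\}$. On the tube the infimum of $f$ is $\frac12$, and it is not attained because $d>0$ everywhere.

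**2.** We recall Lusternik's multiplier rule in the form given in [7, §2]. *Let $f,g$ be continuously differentiable on $X$, with $g'\ne0$ on $M=\{u:g(u)=c\}$. Then each local minimizer $u$ of $f$ on $M$ satisfies $f'u=\lambda g'u$ for some real $\lambda$.*

THEOREM 3. *Let $f,g$ be continuously differentiable real functions on the Banach space $X$. Assume that $f$ satisfies* (F) *and is coercive on $M=\{g=c\}$, that $g$ is weakly sequentially continuous, and that $g'\ne0$ on $M$. Let $b\le+\infty$ and $0<\varepsilon\le+\infty$.*

(a) *Each component of $\{u:f(u)<b,\ |g(u)-c|<\varepsilon\}$ which meets $M$ contains a local minimizer $u$ of $f$ on $M$, and $f'u=\lambda g'u$ for some real $\lambda$.*

(b) *Suppose also that $f$ is uniformly continuous on bounded sets and that $v\mapsto(g'v,w)$ is weakly sequentially continuous for each $w\in X$. Then the same holds for each component of $\{u\in M:f(u)<b\}$.*

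The case $b=\varepsilon=+\infty$ of (a) contains [7, Theorem 2].

PROOF. For (a), apply Theorem 1 with $C=M$ and $G=\{|g-c|<\varepsilon\}$, and then the multiplier rule.

For (b) it suffices to prove (A) with $G=M$. Let $u_n\rightharpoonup u$ in $M$, with $\limsup f(u_n)<b'<b$, and choose $w$ with $(g'u,w)=1$. For some small $\sigma>0$ and all large $k$,

$$(g'(v+sw),w)\ge\tfrac12,\qquad |f(v+sw)-f(v)|<b-b'$$

whenever $v$ lies in the tail hull $K_k$ and $|s|\le\sigma$. Take $k$ so large that also $|g-c|<\sigma/2$ on $K_k$.

For each $v\in K_k$ there is then a unique $s(v)\in(-\sigma,\sigma)$ with $v+s(v)w\in M$. The function $s$ is continuous and vanishes on $K_k\cap M$. By (A) for the convex set $K_k$, we have $f(u)\le\limsup f(u_n)$, and one $b'$-well of $f$ in $K_k$ contains $u$ and almost all $u_n$. Its image under $v\mapsto v+s(v)w$ is a connected subset of $M\cap\{f<b\}$ containing the same points. Q.E.D.

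**3.** Under the Palais–Smale condition, two wells of a coercive smooth function force a third critical point. Likewise, under compactness conditions of type (S), Lusternik–Schnirelmann theory gives infinitely many solutions of even eigenvalue problems; see [5]. Neither conclusion holds under (P).

THEOREM 4. (a) *On $\ell^2$ let $g(u)=\sum u(j)^2/j$ and $M=\{g=1\}$. There is an even coercive $C^\infty$ function $f$, with $f'$ satisfying* (P), *such that $\pm e_1$ are the only points of $M$ at which $f'u=\lambda g'u$ for some $\lambda$.*

(b) *For each $N\ge1$ there is a coercive $C^\infty$ function on $\ell^2$, with derivative satisfying* (P), *which has $N$ wells of one level and exactly $N$ critical points.*

It is known that critical points in Hilbert space can be removed by uniformly small perturbations [2]. The difficulty here is to preserve (P).

Call a map of a Hilbert space into itself *special* if it has the form $u\mapsto\alpha(u)u+Tu$, where $\alpha\ge0$ is bounded on bounded sets and $T$ takes bounded sets to relatively compact sets. Special maps satisfy (P), since for $u_n\rightharpoonup u$

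$$(\alpha(u_n)u_n+Tu_n,\,u_n-u)=\alpha(u_n)\|u_n-u\|^2+o(1).$$

LEMMA 2. *Let $Y$ be a separable infinite-dimensional Hilbert space, $k\ge1$, and $q(x,y)=\|y\|^2-|x|^2$ on $\mathbb R^k\times Y$. For each $\delta>0$ there is a $C^\infty$ function $\tilde q$, with special gradient and no critical point, such that $|\tilde q-q|\le\delta$ everywhere and $\tilde q=q$ outside the ball of radius $\delta$ about $0$.*

PROOF. Take $Y=L^2(\mathbb R)$ and $\psi_s$ as in Remark 3. The curve $s\mapsto\psi_s$ is smooth, and its velocity $\dot\psi_s$ has constant norm. Let

$$\xi(t)=\frac{(t-1)^2}{1+(t-1)^2}.$$

Choose a smooth $\phi$ equal to $-1$ on $(-\infty,0]$ and to $1$ on $[\frac1{10},\infty)$, with $\phi'>0$ in between. Define $\Gamma(r,y)=r$ for $r\le0$, and

$$\Gamma(r,y)=r\,\phi(\xi(t)-r),\qquad t=(y,\psi_{\log r}),\qquad\text{for } r>0.$$

At points with $r>0$ sufficiently near a given $(0,y_0)$ we have $|t|\le\frac12$, hence $\xi(t)\ge\frac15$ and $\Gamma=r$. Thus $\Gamma$ is of class $C^\infty$. Also $\Gamma=-|r|$ unless $0<r<1$. In that strip, with $\phi,\phi'$ evaluated at $\xi(t)-r$,

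$$\partial_y\Gamma=r\phi'\xi'(t)\,\psi_{\log r},\qquad \partial_r\Gamma=\phi-r\phi'+\phi'\xi'(t)\,(y,\dot\psi_{\log r}). \tag{3}$$

Because of the factor $r$, the range of $\partial_y\Gamma$ is relatively compact. Moreover $|\partial_r\Gamma|\le\text{const}\,(1+\|y\|)$.

Choose a smooth $h$ with $0\le h'\le1$, $h'=0$ on $(-\infty,1]$ and $h'=1$ on $[2,\infty)$. Choose a smooth even $\sigma$, nondecreasing on $[0,\infty)$, which vanishes on $[-1,1]$ and equals $r^2-|r|$ for $|r|\ge2$. Put

$$q_1(x,y)=\Gamma(x_1,y)-\sigma(x_1)-\sum_{i\ge2}x_i^2+h(\|y\|^2).$$

We claim that $q_1$ has no critical point. For $x_1\notin(0,1)$ we have $|\partial q_1/\partial x_1|\ge1$. Let $r=x_1\in(0,1)$ and suppose that

$$\partial_yq_1=r\phi'\xi'(t)\,\psi_{\log r}+2h'(\|y\|^2)\,y=0 .$$

If $h'(\|y\|^2)>0$, then $y=t\psi_{\log r}$ with $|t|>1$. Since $\xi'(t)$ then has the sign of $t$, the equation is impossible. Hence $h'=0$ and $\phi'\xi'(t)=0$. If $\xi'(t)=0$, then $t=1$ and $\xi(t)-r<0$. So $\phi'=0$ in either case, and (3) gives $\partial q_1/\partial x_1=\phi=\pm1$. This proves the claim.

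It remains to localize. The difference

$$B=q_1-q=\big[\Gamma(x_1,y)-\sigma(x_1)+x_1^2\big]+\big[h(\|y\|^2)-\|y\|^2\big]$$

is bounded. The first bracket vanishes for $|x_1|\ge2$, and the second is constant for $\|y\|^2\ge2$. If $Z$ denotes differentiation along the vector field $(-x,y)$, it follows that

$$|ZB|\le\text{const}\,(1+\|y\|),\qquad Zq=2(|x|^2+\|y\|^2).$$

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $L$ put

$$\theta=\chi(|x|^2/L^2)\,\chi(\|y\|^2/L^2),\qquad q_2=q+\theta B .$$

On the set $\{|x|<L,\ \|y\|<L\}$ we have $q_2=q_1$. Off this set $Zq_2>0$ when $L$ is large, since $Z\theta$ is bounded independently of $L$. So $q_2$ has no critical point.

Further, $\partial_xq_2$ is bounded on bounded sets, and $\partial_yq_2=\alpha y+\theta\,\partial_y\Gamma$, where

$$\alpha/2=1-\theta\big(1-h'(\|y\|^2)\big)+L^{-2}\chi(|x|^2/L^2)\,\chi'(\|y\|^2/L^2)\,B .$$

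The last term vanishes for $\|y\|\le L$, while for $\|y\|\ge L$ we have $\alpha/2\ge1-\text{const}\cdot L^{-2}$. Thus $\alpha\ge0$ for large $L$, and $q_2'$ is special. Finally take $\tilde q(u)=\mu^2q_2(u/\mu)$ with $\mu>0$ small. Q.E.D.

PROOF OF THEOREM 4. (a) For $k\ge2$ define $L_k:\ell^2\to\mathbb R^{k-1}\times\ell^2$ by

$$L_ku=\big(|1-k/j|^{1/2}u(j)\big)_{j\ne k}.$$

This operator is surjective with kernel $\mathbb Re_k$, and $L_k^*L_k-I$ is compact. With $q$ the quadratic form of Lemma 2 on the target space, $\|u\|^2-kg(u)=q(L_ku)$.

Choose $\tilde q_k$ by that lemma so that $|\tilde q_k-q|\le1$ and $(\tilde q_k-q)(L_ku)=0$ whenever $\|u-u(k)e_k\|\ge1/(8k)$. Let $\eta\in C_c^\infty(-\frac14,\frac14)$ have values in $[0,1]$ and equal $1$ on $[-\frac18,\frac18]$. The function

$$\beta_k(u)=\eta\big(u(k)-\sqrt k\big)\,(\tilde q_k-q)(L_ku)$$

is supported in

$$N_k=\big\{u:\ |u(k)-\sqrt k|\le\tfrac14,\ \ \|u-u(k)e_k\|\le1/(8k)\big\}.$$

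The sets $\pm N_k$ are pairwise disjoint, and a bounded set meets only finitely many of them. Hence

$$f(u)=\|u\|^2+\sum_{k\ge2}\big(\beta_k(u)+\beta_k(-u)\big)$$

is smooth and even, and $f(u)\ge\|u\|^2-1$. On $N_k$ the gradient of $f$ differs by a map with relatively compact range from $[2+\eta\,(\alpha_k(L_ku)-2)]u$, where $\alpha_k\ge0$ is the coefficient belonging to $\tilde q_k'$. So $f'$ is special.

Off the sets $\pm N_k$ the eigenvalue equation reads $u(j)=\lambda u(j)/j$ for all $j$. Its solutions on $M$ are the points $\pm\sqrt j\,e_j$, and only $\pm e_1$ lie off those sets.

At a point of $M\cap N_k$ we have $|u(k)^2-k|\le1/(64k)$. Hence $\eta=1$ and $f=kg+\tilde q_k\circ L_k$ in a neighborhood of that point. The $k$th coordinate of $f'u=\lambda g'u$ then forces $\lambda=k$, and so $L_k^*\tilde q_k'(L_ku)=0$. This is impossible, as $L_k^*$ is injective and $\tilde q_k$ has no critical point. By symmetry there is no solution in $M\cap(-N_k)$ either.

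(b) Take a smooth coercive $\varphi$ on $\mathbb R$ whose only critical points are $N$ minima of value $0$ and $N-1$ maxima $x_i$, with $\varphi(x)=1-(x-x_i)^2$ near $x_i$. On $\mathbb R\times Y\cong\ell^2$ start from $\varphi(x)+\|y\|^2$. Near each saddle $(x_i,0)$ replace this function by $1+\tilde q(x-x_i,y)$, using Lemma 2 with $\delta$ small. The new function has a special gradient, the same $N$ wells of level $\frac12$, and no critical points except the $N$ minima. Q.E.D.

**4.** For the usual multiple integrals, the behavior described in Remark 3 cannot occur.

Let $\Omega\subset\mathbb R^d$ be a bounded open set with $C^1$ boundary, and let $1<p<\infty$. Let $X=W_0^{1,p}(\Omega;\mathbb R^m)$, with norm $\|\nabla u\|_{L^p}$; its elements are extended by zero outside $\Omega$. Consider

$$f(u)=I(u)+J(u),\qquad I(u)=\int_\Omega Q(x,\nabla u)\,dx .$$

Here $J:X\to\mathbb R$ is weakly sequentially continuous, and $Q:\overline\Omega\times\mathbb R^{m\times d}\to\mathbb R$ satisfies

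$$|Q(x,A)-Q(x',A')|\le\omega(|x-x'|)(1+|A|)^p+\Lambda(1+|A|+|A'|)^{p-1}|A-A'| \tag{4}$$

for a constant $\Lambda$ and a nondecreasing modulus of continuity $\omega$.

THEOREM 5. *If this function $f$ is weakly sequentially lower semicontinuous, then assertions* (i)–(iii) *of Theorem 1 hold for every weakly sequentially closed $C$, every weakly sequentially open $G\supset C$, and every $b\le+\infty$.*

By [1], the semicontinuity holds if $Q$ satisfies (4), is nonnegative, and is quasiconvex in Morrey's sense. The proof builds a path from the cutting and rescaling operations customary in that theory [8]. It follows also that Theorem 3(a) holds for the functions of Theorem 5 with (F) omitted from its hypotheses.

PROOF. We verify (A). Let $u_n=u+w_n$ and $u$ lie in $G$, with $w_n\rightharpoonup0$ and $f(u_n)\le a<b$. Then $f(u)\le a$, and $w_n\to0$ in $L^p$. Given $\varepsilon>0$, we shall construct, along a subsequence, paths $\gamma_n$ in $X$ from $w_n$ to $0$. They will be uniformly bounded in $X$, tend uniformly to $0$ in $L^p$, and satisfy

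$$I(u+\gamma_n(t))\le\max\{I(u_n),I(u)\}+5\varepsilon. \tag{5}$$

This suffices. Indeed, $\gamma_n(t_n)\rightharpoonup0$ for every choice of $t_n$. Hence $u+\gamma_n$ lies in $G$ for large $n$, and $f\le a+5\varepsilon+o(1)$ along it. For small $\varepsilon$ the point $u_n$ then lies in the well of $u$, and the argument applies to every subsequence.

Choose $R>0$ with $\|w_n\|\le R$. By (4) and Hölder's inequality, $A\mapsto\int Q(x,A(x))\,dx$ is Lipschitz on bounded subsets of $L^p$. Take $A_0\in C(\overline\Omega;\mathbb R^{m\times d})$ close to $\nabla u$ in $L^p$, and put

$$H(x,A)=Q(x,A_0(x)+A)-Q(x,A_0(x)),\qquad E(w)=\int_\Omega H(x,\nabla w)\,dx .$$

If $A_0$ is close enough, then

$$|I(u+w)-I(u)-E(w)|\le\varepsilon\qquad(\|w\|\le3R). \tag{6}$$

We have $H(x,0)=0$, and $H$ satisfies (4) with a new constant and a new modulus, which we again call $\omega$. The path has three parts.

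*Moving inward.* Let $\Phi_t$ be the flow of a smooth compactly supported vector field which points strictly into $\Omega$ along $\partial\Omega$. For $w\in X$, the path $t\mapsto w\circ\Phi_t^{-1}$, $t\ge0$, is continuous in $X$, and

$$E(w\circ\Phi_t^{-1})=\int_\Omega H\big(\Phi_t,\nabla w\,(\nabla\Phi_t)^{-1}\big)\det\nabla\Phi_t\,dx .$$

By (4) this tends to $E(w)$ as $t\to0$, uniformly for $\|w\|\le R$. Fix $\tau>0$ so that along each path $w_n\circ\Phi_t^{-1}$, $0\le t\le\tau$, the norm is at most $2R$ and $E\le E(w_n)+\varepsilon$. The endpoints $v_n$ are supported in the compact set $S=\Phi_\tau(\overline\Omega)\subset\Omega$.

*Cutting.* Along a subsequence, the measures $|\nabla v_n|^p\,dx$ converge weakly-* to a finite measure $\nu$. Choose $0<h<\operatorname{dist}(S,\partial\Omega)$ such that

$$\omega(h)\int_\Omega(1+|\nabla w|)^p\,dx\le\varepsilon\qquad(\|w\|\le3R).$$

Take a grid of cubes of diameter $h$, translated so that the union $\Sigma$ of their faces is $\nu$-null. There are smooth functions $\zeta$ with values in $[0,1]$, equal to $1$ near $\Sigma$, for which $\int\zeta^p\,d\nu$ is arbitrarily small. Since $v_n\to0$ in $L^p$,

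$$\limsup\|\zeta v_n\|^p\le\int\zeta^p\,d\nu .$$

We can therefore fix $\zeta$ so that, for large $n$, the norm is at most $3R$ and $E\le E(w_n)+2\varepsilon$ on the segment from $v_n$ to $z_n=(1-\zeta)v_n$.

*Shrinking.* The function $z_n$ is a finite sum of functions $z_{n,i}$, compactly supported in disjoint open cubes $\Omega_i\subset\Omega$ with centers $x_i$. For $0<r\le1$ put

$$z_n^r(x)=\sum_i r\,z_{n,i}\Big(x_i+\frac{x-x_i}{r}\Big).$$

This depends continuously on $r$, and $\|z_n^r\|=r^{d/p}\|z_n\|$. It thus extends to a path ending at $0$. A change of variables and the choice of $h$ give

$$E(z_n^r)=r^d\sum_i\int_{\Omega_i}H\big(x_i+r(x-x_i),\nabla z_n\big)\,dx\le r^dE(z_n)+\varepsilon .$$

On the whole path, the norm is at most $3R$, the $L^p$ norm is at most a constant times $\|w_n\|_{L^p}$, and $E\le\max\{E(w_n),0\}+3\varepsilon$. Together with (6) this yields (5). Q.E.D.
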